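# Meta-learning Linear Bandits without Negative Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sequence of $N$ stochastic linear bandit tasks of dimension $d$ and length $T$. Pulling every task towards a common bias vector reduces the average regret, but it can leave an atypical task with linear regret. We therefore require expected regret at most $B$ on *every* task, and determine the optimal transfer regret under this constraint up to logarithmic factors. For task variance $\sigma^2$ and arbitrary decision sets that are fixed in advance and revealed online, it is
$$\min\{T\sigma,d\sqrt T\}+d\sqrt{T/N}+dT/B .$$
In particular, every task can keep the $\widetilde O(d\sqrt T)$ guarantee of independent learning at a price of $O(\sqrt T)$, whatever the dimension. Our algorithm needs no distance oracle, variance bound or eigenvalue condition. If the decision sets can react to the learner, the last term becomes $d^2T/B$, and this is also tight.

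## 1 Introduction

In a linear bandit, a learner repeatedly selects a feature vector and observes a noisy linear function of it. The OFUL algorithm (Abbasi-Yadkori et al., 2011) has regret $\widetilde O(d\sqrt T)$, which is optimal for a single task. A recommender system, however, meets one task for each user, and similar users should not all pay for the same exploration.

Cella, Lazaric and Pontil (2020) proposed to regularize OFUL towards a bias vector estimated from earlier tasks. For arms of norm at most one, their Theorems 2 and 3 bound the transfer regret by
$$Cd\sqrt{T\log\big(1+T^2(\mathrm{Var}+\epsilon_{N,T})/d\big)}.\tag{1}$$
Here $\mathrm{Var}$ is the variance of the task distribution, and the estimation error $\epsilon_{N,T}$ is controlled through the smallest eigenvalues of the design matrices. The analysis assumes an oracle for the distance between the bias and the unknown task, and it tunes the regularization with the variance. The bound improves on $d\sqrt T$ only when $\mathrm{Var}+\epsilon_{N,T}\lesssim d/T^2$. In that regime, the corresponding guarantee for a user far from the bias is linear in $T$. We ask how much can be transferred, without the oracle, when no user may be sacrificed.

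**Previous Work.** Later papers learn a Gaussian prior (Basu et al., 2021; Peleg et al., 2022) or a shared subspace (Bilaj et al., 2024; Duong et al., 2024, 2026). Huang et al. (2025) obtain minimax rates for parallel tasks with a fixed decision set and a known covariance. These results concern tasks that follow the assumed model. Denevi et al. (2020) avoid negative transfer under full information, and Ghosh et al. (2021) do so for parallel bandits with stochastic contexts.

The closest results concern a single task with a hint. Lattimore (2015) showed that, with $d$ independent arms and worst-case regret $B$, the best regret against a favoured arm is of order $dT/B$. Cutkosky et al. (2022) obtained the corresponding frontier when the decision set is the unit ball. Their algorithm has regret $\widetilde O(\sqrt T)$ if a hinted action is accurate and $\widetilde O(d\sqrt T)$ otherwise. The idea that checking a hint is cheaper than solving the task comes from their work. Both methods pull the same arms repeatedly. In the model of Cella et al., the decision sets are arbitrary and no arm need be offered twice.

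**Contributions.** Section 4 gives a simple method which keeps the regret of every task below $B$ and adds $\widetilde O(d^2T/B)$ to the transfer regret. At $B\approx d\sqrt T$ this price cancels the benefit of transfer. Our main result, Theorem 2 in Section 5, lowers the price to $\widetilde O(dT/B)$ for all decision sets fixed in advance. One algorithm then has regret $\widetilde O(d\sqrt T)$ on every task and transfer regret
$$\widetilde O\big(T\sqrt{\mathrm{Var}}+d\sqrt{T/N}+\sqrt T\big).$$
For large $d$ and $N$, transfer thus helps as soon as $\mathrm{Var}\ll d^2/T$, a range larger than that of (1) by a factor $dT$. Section 6 proves that $dT/B$ is optimal, and that $d^2T/B$ is optimal when the decision sets react to the learner. To our knowledge, Theorem 2 and this separation are new. The results are statistical: our algorithms take time exponential in $d$.

## 2 Learning Foundations

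### 2.1 Linear Stochastic Bandits

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, with $d\ge2$. A task has a parameter $w\in\mathbb B$ and lasts $T$ rounds. In round $t$ the learner sees a nonempty compact set $D_t\subseteq\mathbb B$, plays $x_t\in D_t$ and observes $y_t=x_t^\top w+\eta_t$. The noise is drawn afresh from a centered 1-sub-Gaussian law, which may depend on the task, the round and the arm. Let $x_t^*(v)$ maximize $x^\top v$ over $D_t$, with a fixed rule for ties. The regret of the task is $\sum_t(x_t^*(w)-x_t)^\top w$.

There are $N$ tasks. We put $\ell=\lceil\log_2(8dNT)\rceil$ and assume $T\ge d^2\ell^2$, since otherwise the bound (F1) below is trivial. The letters $C,c$ denote positive absolute constants that may change between occurrences. We use three known facts. The first two are from Abbasi-Yadkori et al. (2011, Theorems 2 and 3, Lemma 11), and the third is from Kiefer and Wolfowitz (1960).

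**(F1)** OFUL has expected regret at most $Cd\ell\sqrt T$ over at most $T$ rounds, even if the decision sets depend on the past.

**(F2)** Let $z_i$ be predictable with $\|z_i\|\le2$, and let $Y_i=z_i^\top w+\xi_i$, where $\mathbb E[e^{\lambda\xi_i}\mid\text{past}]\le e^{4\lambda^2}$ for all $\lambda$. Put $V_n=4I+\sum_{i\le n}z_iz_i^\top$. With probability at least $1-1/T$, for all $n\le T$,
$$\Big\|V_n^{-1}\sum_{i\le n}Y_iz_i-w\Big\|_{V_n}\le\beta:=2+\sqrt{8d\ln(T+T^2)}.$$
Moreover, $\sum_{i\le T}\|z_i\|^2_{V_{i-1}^{-1}}\le2d\ln(1+T)$.

**(F3)** Every compact $D\subseteq\mathbb R^d$ carries a distribution whose second moment matrix $\Sigma$ has range $\mathrm{span}(D)$ and satisfies $x^\top\Sigma^+x\le d$ on $D$.

### 2.2 Learning to Learn without Negative Transfer

The tasks $w_1,\dots,w_N\in\mathbb B$ are chosen before play and solved in order. The decision sets are *oblivious* if they are also chosen before play, and *adaptive* if they may depend on past arms and rewards. In both cases the learner sees them one at a time. Let $R_j$ be the regret on task $j$, and define
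$$\mathcal R=\frac1N\sum_{j=1}^N\mathbb ER_j,\qquad \mathrm{Mar}=\min_{h\in\mathbb B}\frac1N\sum_{j=1}^N\|w_j-h\|.$$
We call $\mathcal R$ the average transfer regret. If the tasks are drawn from a distribution $\rho$ with variance $\mathrm{Var}=\mathbb E\|w-\mathbb Ew\|^2$, then $\mathbb E\,\mathrm{Mar}\le\sqrt{\mathrm{Var}}$. Corollary 1 converts a bound on $\mathcal R$ into a bound on a new task, which is the quantity in (1).

**Definition.** A learner is *$B$-safe* for oblivious (or adaptive) decision sets if $\mathbb ER_j\le B$ for every $j$, every task sequence and all decision sets of that kind.

## 3 Learning the Bias

Both solutions supervise an *advisor*, which learns a common bias without regard to safety. We use EXP4 (Auer et al., 2002) with linear reward estimates, as in Bubeck et al. (2012) and Liu et al. (2023). This component is standard.

Fix a $1/(NT)$-net $\mathcal V\subseteq\mathbb B$ of $\mathbb B$ with $|\mathcal V|\le(3NT)^d\le2^{d\ell}$, and let $\kappa=\frac12\sqrt{\ell/(NT)}$. The advisor keeps weights on $\mathcal V$, initially uniform, and carries them from task to task. When consulted, it proposes a distribution $p_t$ on $D_t$. With probability $\kappa d$, this distribution follows the design in (F3). Otherwise it selects $x_t^*(h)$, with $h$ drawn according to the weights.

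In both of our algorithms, each round in which the advisor is consulted is an *advice round* with probability exactly $1/2$, independently of the past. In an advice round we play $x_t\sim p_t$ and multiply the weight of each $h$ by
$$\exp\big(\kappa\,x_t^*(h)^\top\Sigma_t^+x_ty_t\big),\qquad\Sigma_t=\mathbb E_{x\sim p_t}xx^\top.$$
The advisor is not updated in any other round.

Let $a_t$ be the mean of $p_t$. The regret of the advice is $r_t=(x_t^*(w)-a_t)^\top w\in[0,2]$, where $w$ is the current task. Let $A_j$ be the expected sum of $r_t$ over the rounds of task $j$ in which the advisor is consulted.

**Lemma 1 (Regret of the Advice).** For adaptive decision sets, $\frac1N\sum_jA_j\le2T\,\mathrm{Mar}+14d\sqrt{T\ell/N}$.

Proofs omitted from the main text are in the supplemental material.

**Comparisons.** Let $z=x-a_t$ with $x\in D_t$. A *comparison along $z$* takes one round and uses a fair coin. On heads we play $x$ and set $Y=2y_t$. On tails we play a draw from $p_t$ and set $Y=-2y_t$. Thus $Y$ is a variable in $[-2,2]$ plus $\pm2\eta_t$, and Hoeffding's lemma gives
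$$\mathbb EY=z^\top w,\qquad\mathbb Ee^{\lambda(Y-z^\top w)}\le e^{4\lambda^2}.\tag{2}$$
The expected regret of this round is
$$r_t-\tfrac12z^\top w.\tag{3}$$

## 4 A High Price Solution

The first method checks the advice against a confidence ellipsoid, in the spirit of conservative bandits (Kazerouni et al., 2017). Its parameter $\varepsilon\in(0,1]$ satisfies $T\varepsilon^2\ge d^2\ell^2$.

> **Algorithm 1 (within one task).** Let $\tilde w$ and $V$ be the ridge estimate and the matrix of (F2), computed from the comparisons made so far by this call. In each round:
>
> 1. Choose $z_t\in D_t-a_t$ maximizing $z^\top\tilde w+\beta\|z\|_{V^{-1}}$. Put $\omega_t=\beta\|z_t\|_{V^{-1}}$ and $\underline r_t=z_t^\top\tilde w-\omega_t$.
> 2. With probability $1/2$, play an advice round. Otherwise, compare along $z_t$ if $\omega_t>\varepsilon$, and play a draw from $p_t$ if not.
> 3. If the running sum of the $\underline r_t$ has reached $T\varepsilon$, finish the task with a fresh copy of OFUL.

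**Lemma 2.** Start Algorithm 1 at any round of a task, with the advisor in any state. Let $A$ be the expected sum of $r_t$ before the switch to OFUL. Then $A\le CT\varepsilon$, and the expected regret of the call is at most $C(A+d^2\ell^2/\varepsilon)$.

*Proof.* Summing over comparisons, (F2) gives $\sum\omega_t\le\sum\omega_t^2/\varepsilon\le Cd^2\ell^2/\varepsilon$. A round with $\omega_t>\varepsilon$ is a comparison with probability $1/2$. Hence the sum over all rounds before the switch satisfies
$$\mathbb E\sum_t\omega_t\le T\varepsilon+Cd^2\ell^2/\varepsilon\le CT\varepsilon.$$
On the confidence event of (F2),
$$\underline r_t\le z_t^\top w\le r_t\le\underline r_t+2\omega_t.$$
It follows that $\sum r_t\le T\varepsilon+2+2\sum\omega_t$ and $-z_t^\top w\le2\omega_t$. The complementary event contributes $O(1)$ to each expectation. This proves $A\le CT\varepsilon$. By (3), the regret before the switch is at most $A+Cd^2\ell^2/\varepsilon$.

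On the confidence event, a switch implies $\sum r_t\ge T\varepsilon$. A switch therefore has probability at most $1/T+A/(T\varepsilon)$. By (F1) it costs at most $Cd\ell\sqrt T\le CT\varepsilon$. ∎

Run Algorithm 1 on every task with $\varepsilon=cB/T$. Lemmas 1 and 2 give the following result.

**Theorem 1 (Transfer Regret Bound, Adaptive Sets).** Let $Cd\ell\sqrt T\le B\le T$. There is a learner that is $B$-safe for adaptive decision sets and satisfies
$$\mathcal R\le C\Big(T\,\mathrm{Mar}+d\sqrt{T\ell/N}+\ell^2\,\frac{d^2T}B\Big).$$

## 5 A Low Price Solution

For oblivious decision sets, a factor $d$ can be removed from the last term.

**Theorem 2 (Transfer Regret Bound, Oblivious Sets).** Let $Cd\ell^5\sqrt T\le B\le T$. There is a learner, given only $d,T,N,B$, that is $B$-safe for oblivious decision sets and satisfies, for every task sequence,
$$\mathcal R\le C\Big(T\,\mathrm{Mar}+d\sqrt{T\ell/N}+\ell^5\,\frac{dT}B\Big).$$
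The bound $\mathbb ER_j\le B$ holds conditionally on the learner's state at the start of task $j$.

**Corollary 1 (A New Task).** Let $B$ be as in Theorem 2. Suppose that the pairs formed by a task and its sequence of decision sets are i.i.d. There is a learner that is $B$-safe on all of the tasks $1,\dots,N+1$ and satisfies
$$\mathbb ER_{N+1}\le C\big(T\sqrt{\mathrm{Var}}+d\sqrt{T\ell/N}+\ell^5dT/B\big).$$

*Proof.* Draw $J$ uniformly from $\{1,\dots,N\}$, and start the new task from the state stored at the start of task $J$. That state is independent of both pair $J$ and pair $N+1$. Hence $\mathbb ER_{N+1}$ is the average of $\mathbb ER_1,\dots,\mathbb ER_N$. Safety holds from every state. ∎

**Corollary 2 (Fixed Bias).** Let $N=1$, let $B$ be as in Theorem 2, and let $h\in\mathbb B$ be given. There is an algorithm whose expected regret, for every $w\in\mathbb B$ and all oblivious decision sets, is at most
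$$\min\big\{B,\;C(T\|w-h\|+\ell^5dT/B)\big\}.$$

The algorithm of Corollary 2 is not told $\|w-h\|$.

To see where the saving comes from, suppose first that the decision set is fixed and that a forecast of $w$ is wrong by $\Delta$ on some arm. Its mean squared error under the design in (F3) is then at least $\Delta^2/d$. Repeated pulls of randomly chosen arms detect this in $\widetilde O(d/\Delta^2)$ rounds. A confidence ellipsoid of width $\Delta$ needs about $d^2/\Delta^2$ rounds.

When the decision sets change, we replace repeated pulls of an arm by a *batch* of rounds in which we follow one candidate parameter. We also correct the forecast within the task, so that small deviations from the bias do not cause rejection.

Let $M=\Theta(d\ell^2)$ be the power of two provided by Lemma 4 below. We set
$$\Lambda=8\ell+1,\qquad\Gamma=10^5M\ell^3,\qquad\alpha=\frac1{8M\ell^2},\qquad\zeta=\frac{\varepsilon^2}{2\cdot10^5M},$$
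where the parameter $\varepsilon$ satisfies
$$0<\varepsilon\le1,\qquad T\varepsilon^2\ge M\Gamma.\tag{4}$$
In particular $M\Gamma\le T$ and $\zeta\ge1/T$.

### 5.1 Forecasting the Task

The forecaster learns the initialization of gradient descent, following an idea of Denevi et al. (2019) and Balcan et al. (2019). It sees only those comparisons that are designated as *training comparisons*.

Its experts are the sequences $(u_1,\dots,u_N)\in\mathcal V^N$. The prior first draws $h$ uniformly from $\mathcal V$. Then, independently for each $j$, it sets $u_j=h$ with probability $1/2$ and draws $u_j$ uniformly otherwise. An expert starts task $j$ at $\hat u=u_j$. After a training comparison $(z,Y)$, its weight is multiplied by $\exp(-(z^\top\hat u-Y)^2/32)$. Its iterate $\hat u$ is then replaced by the projection of $\hat u-\zeta(z^\top\hat u-Y)z$ onto $\mathbb B$. The forecast $\hat w_t\in\mathbb B$ is the weighted mean of the iterates before round $t$.

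Let $n_j$ be the expected number of training comparisons in task $j$. Let $Q_j$ be the expected sum of $(z^\top(w_j-\hat w_t))^2$ over them.

**Lemma 3 (Forecast Error).** For every $h\in\mathbb B$,
$$\sum_jQ_j\le C\Psi+192\zeta\sum_jn_j,\qquad\Psi=d\ell+\sum_j\Big(1+\min\Big\{\frac{\|w_j-h\|^2}\zeta,\,d\ell\Big\}\Big).$$
Also, $Q_j\le Cd\ell+192\zeta n_j$ conditionally on the state at the start of task $j$.

### 5.2 Candidates and Batches

For $v\in\mathbb B$ define
$$z_t(v)=x_t^*(v)-a_t,\qquad\delta_t(v)=z_t(v)^\top(v-\hat w_t),\qquad\hat r_t=z_t(\hat w_t)^\top\hat w_t.$$
Thus $\delta_t(v)$ measures the disagreement between $v$ and the forecast, and $\hat r_t\in[0,2]$ is the forecast regret of the advice. Since $a_t$ lies in the convex hull of $D_t$, we have $z_t(v)^\top v\ge0$. Also $z_t(v)^\top\hat w_t\le\hat r_t$. Therefore
$$-z_t(v)^\top\hat w_t\le\delta_t(v),\qquad z_t(v)^\top v\le\delta_t(v)+\hat r_t.\tag{5}$$

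A task is divided into epochs. In each epoch we keep the following records separately for every *scale* $\Delta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,4)$. There are at most $\ell$ scales. Put $L=\Gamma/\Delta^2\ge1$.

Every candidate $v\in\mathcal V$ is initially *open*. It is *active* in round $t$ if it is open and $\delta_t(v)\in(\Delta,2\Delta]$. Its active rounds are grouped into consecutive *batches*, numbered $i=0,1,\dots$. Batch number $i$ has *mass* $2^i/|\mathcal V|$. We write $v_b$ and $m_b$ for the candidate and the mass of a batch $b$.

Let $m_t(v)$ be the mass of the current batch of $v$ if $v$ is active, and zero otherwise. Define
$$\theta_t=\frac1{\max\{1,\sum_vm_t(v)\}},\qquad\mu_t(v)=\theta_tm_t(v).$$
So $\mu_t$ is a sub-probability distribution. A batch $b$ is *complete* as soon as $\sum_{t\in b}\theta_t\ge L$. This sum therefore never exceeds $2L$. A complete batch defines the affine function
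$$G_b(u)=\frac1{L\Delta}\sum_{t\in b}\theta_t\,z_t(v_b)^\top(u-\hat w_t),$$
which satisfies $G_b(v_b)\ge1$. At the end of the round in which $b$ is completed, we *close* $v_b$ at this scale if
$$\sum_{b'\text{ complete}}m_{b'}\min\{1,G_{b'}(v_b)^2\}>\Lambda.\tag{6}$$
The sum includes $b$ itself. We will see that, if $v_b$ were the true parameter, an alarm would have been raised by this time with high probability.

**Lemma 4 (Total Mass).** There is a power of two $M$, depending only on $d$ and $\ell$, with $d\ell^2\le M\le Cd\ell^2$ and the following property. For every sequence $(D_t,a_t,\hat w_t)$ and every scale $\Delta\ge T^{-1/2}$, the batches started in an epoch have total mass at most $M$. Moreover, $\sum_t\sum_v\mu_t(v)\le2LM$, and each candidate is active in at most $4LM$ rounds.

The doubling of masses is in the style of Clarkson (1995), and the proof is a weighted form of the eluder argument of Russo and Van Roy (2013).

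### 5.3 Testing Random Batches

We test only a random selection of the batches: many at low precision and a few at high precision. This allocation is Levin's work investment strategy (see Goldreich, 2017). Randomly scheduled tests also appear in non-stationary bandits (Wei and Luo, 2021).

At the start of an epoch, for each scale and each *precision* $s\in\{1,2,4,\dots,M\}$, we create $M/s$ *tickets*. Every ticket receives an independent uniform position in $[0,2M]$. As the batches of a scale start, they are assigned consecutive intervals of lengths $m_b$, beginning at $0$, with ties broken in a fixed order. By Lemma 4 these intervals lie in $[0,M]$. A ticket is *on* a batch of its scale if its position lies in the interval of that batch.

> **Algorithm 2 (one epoch at rate $q\le1/(8\ell)$).** Reset the candidates, draw new tickets and set their scores to zero. In each round, consult the advisor and the forecaster, and draw one of the following labels independently of the past.
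>
> 1. *Advice*, with probability $1/2$. Play an advice round.
> 2. *A scale*, with probability $q$ each. Draw $v$ from its $\mu_t$ and make a training comparison along $z_t(v)$.
> 3. *Forecast*, with probability $q'=q\Gamma/(T\varepsilon^2)$. Make a training comparison along $z_t(\hat w_t)$.
> 4. *A ticket*, with probability $\alpha s$ for each ticket of precision $s$. If it is on a batch $b$ containing round $t$, then with probability $\theta_t$ compare along $z_t(v_b)$ and add $Y-z_t(v_b)^\top\hat w_t$ to its score.
>
> In all remaining cases, play a draw from $p_t$.
>
> When a batch is completed, each ticket on it computes $\hat G=\text{score}/(\alpha sL\Delta)$ and raises an *alarm* if $|\hat G|\ge1/(2\sqrt s)$. An alarm is also raised when the sum of $\hat r_t$ over the epoch reaches $2T\varepsilon$. The epoch ends with the round of the first alarm, or with the task.

The label probabilities sum to at most $\frac12+(\ell+1)q+\ell^2M\alpha<1$.

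> **Algorithm 3 (meta-algorithm).** Keep the advisor and the forecaster throughout. In each task, run successive epochs at the rates $q=k/(8M\ell)$, for $k=1,2,4,\dots,M$. If the last epoch ends in an alarm, finish the task with Algorithm 1.

A task has at most $\ell$ epochs. We call $K=q\Gamma$ the *level* of an epoch.

**Lemma 5 (One Epoch).** Let the decision sets be oblivious, and condition on the past at the start of an epoch of level $K$. Let $A$ be the expected sum of $r_t$ over the epoch. Let $n$ and $Q$ be the expected number of its training comparisons and the expected sum of their squared forecast errors. Then:

(i) $A\le20T\varepsilon$;

(ii) $n\le4KM/\varepsilon^2$;

(iii) the expected regret of the epoch is at most $A+(13KM+Q)/\varepsilon$;

(iv) the probability of an alarm is at most $65Q/K+A/(T\varepsilon)+T^{-2}$.

Part (i) gives safety. Part (iv) charges every doubling of the level to forecast error or to regret of the advice, and both are small on average when the tasks are similar. Appendix E deduces Theorem 2 for Algorithm 3.

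## 6 Lower Bounds

**Theorem 3.** Let the noise be standard Gaussian and let $d\sqrt T\le B\le T/1000$. Put $h=(8B/T)e_1$.

(i) There is a fixed set of $d$ arms on which every $B$-safe learner has $\mathbb ER_j\ge c\,dT/B$ for all $j$ when all tasks equal $h$.

(ii) There is an adaptive rule for the decision sets under which every learner that is $B$-safe for adaptive sets has $\mathbb ER_j\ge c\,d^2T/B$ for all $j$ when all tasks equal $h$.

(iii) For every learner and every $\sigma\ge0$, there are a fixed decision set and a task distribution with $\mathrm{Var}\le\sigma^2$ such that $\mathcal R\ge c\big(\min\{T\sigma,d\sqrt T\}+d\sqrt{T/N}\big)$.

Part (i) is the argument of Lattimore (2015). Part (iii) is the usual hypercube construction (Lattimore and Szepesvári, 2020, Chapter 24). Part (ii) is new. There the adversary offers only exploratory arms on which the data collected so far predict no deviation from $h$.

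**Corollary 3 (Optimal Transfer Regret).** Let $Cd\ell^5\sqrt T\le B\le T/1000$. Among $B$-safe learners, the minimax average transfer regret over i.i.d. tasks with $\mathrm{Var}\le\sigma^2$ is, up to a factor $C\ell^5$,
$$\min\{T\sigma,d\sqrt T\}+d\sqrt{\frac TN}+\begin{cases}dT/B&\text{for oblivious decision sets,}\\ d^2T/B&\text{for adaptive decision sets.}\end{cases}$$

*Proof.* The lower bounds follow from Theorem 3. For the upper bounds, run OFUL on each task if $T\sigma>d\sqrt T$, and use Theorem 2 or Theorem 1 otherwise. ∎

## 7 Conclusions and Future Work

We have determined the price of protecting every task when meta-learning linear bandits around a common bias. With oblivious decision sets, every task can keep a nearly minimax guarantee while the transfer regret falls from $d\sqrt T$ to $\sqrt T$. With adaptive decision sets, the same protection allows at most a polylogarithmic gain in the worst case.

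We have not optimized the constants or the logarithmic factors, and our algorithms enumerate a net of the parameter space. It remains open whether the price $dT/B$ can be attained in polynomial time, given an optimization oracle for the decision sets.

# Supplemental Material

## A Proof of Lemma 1

Consider an advice round, and put $\gamma_h=\kappa\,x_t^*(h)^\top\Sigma_t^+x_t$. The design in (F3) has weight $\kappa d\le1/2$ in $p_t$. Therefore
$$|\gamma_h|\le1,\qquad\mathbb E[\gamma_hy_t]=\kappa\,x_t^*(h)^\top w,\qquad\mathbb E_h\mathbb E\gamma_h^2\le\frac{\kappa^2d}{1-\kappa d}\le2\kappa^2d,$$
where $\mathbb E_h$ averages over the normalized weights. Since $e^u\le1+u+u^2$ for $u\le3/2$,
$$\mathbb E[e^{\gamma_hy_t}\mid x_t]\le e^{\gamma_hx_t^\top w+\gamma_h^2/2}\le1+\gamma_hx_t^\top w+3\gamma_h^2.$$
By Jensen's inequality, the logarithm of the total weight increases in expectation by at most
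$$\kappa\,\mathbb E_hx_t^*(h)^\top w+6\kappa^2d\le\kappa\,a_t^\top w+8\kappa^2d.$$
Comparing the total weight with the weight of a single $h'\in\mathcal V$ gives
$$\mathbb E\sum_{\text{advice rounds}}(x_t^*(h')-a_t)^\top w\le\frac{d\ell}\kappa+8\kappa dNT=6d\sqrt{NT\ell}.$$
In addition, $(x_t^*(w)-x_t^*(h'))^\top w\le2\|w-h'\|$. Each consulted round is an advice round with conditional probability $1/2$, so
$$\sum_jA_j\le12d\sqrt{NT\ell}+2T\sum_j\|w_j-h'\|.$$
Take $h'$ to be the net point nearest to the minimizer in $\mathrm{Mar}$. This approximation adds at most $2$. ∎

## B Proof of Lemma 3

For a training comparison, write $\xi=Y-z^\top w_j$. For an expert, write $g=z^\top(\hat u-w_j)\in[-4,4]$. By (2), $\mathbb E\xi^2\le8$. The projection does not increase the distance to $w_j$, so the next iterate $\hat u'$ satisfies
$$\mathbb E\|\hat u'-w_j\|^2\le\|\hat u-w_j\|^2-2\zeta g^2+96\zeta^2.$$
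Summing over task $j$,
$$\mathbb E\sum g^2\le\frac{\|u_j-w_j\|^2}{2\zeta}+48\zeta n_j.$$

The normalized weights do not change if we replace the loss $(g-\xi)^2$ by $g^2-2g\xi$. By (2),
$$\mathbb Ee^{-(g^2-2g\xi)/32}\le e^{-g^2/64}\le1-g^2/128.$$
By Jensen's inequality, the logarithm of the total weight then decreases in expectation by at least $(z^\top(\hat w_t-w_j))^2/128$. Comparing with a single expert $u$ of prior probability $\pi(u)$, we obtain
$$\sum_jQ_j\le128\ln\frac1{\pi(u)}+\sum_j\Big(\frac{2\|u_j-w_j\|^2}\zeta+192\zeta n_j\Big).$$

Let $h'$ be the net point nearest to $h$. For each $j$, take $u_j$ to be either $h'$ or the net point nearest to $w_j$. In bounding $\ln(1/\pi(u))$, the choice of $h'$ costs at most $d\ell$. The two options for $u_j$ cost at most $\ln2$ and $\ln2+d\ell$, respectively. Net errors add $O(1)$ per task because $\zeta\ge1/T$. Choosing the cheaper option for each task proves the first claim.

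At the start of task $j$, the accumulated loss of an expert depends only on $u_1,\dots,u_{j-1}$. Hence the experts with any prescribed value of $u_j$ have total normalized weight at least $1/(2|\mathcal V|)$. They also share their iterates during task $j$. Apply the preceding argument to this task alone, with $u_j$ nearest to $w_j$. This proves the second claim. ∎

## C Proof of Lemma 4

List, in order of completion, the complete batches whose candidate was not closed at their completion. Let $S$ be their total mass. The first batches of all candidates have total mass at most $1$. Every other batch has twice the mass of its predecessor, and that predecessor is listed. So the total mass of all batches is at most $1+2S$.

For a listed batch $b$, condition (6) fails. Since $G_b(v_b)\ge1$, this implies $m_b\le\Lambda$. Keep each listed batch independently with probability $m_b/(2\Lambda)$. Call a kept batch $b$ *good* if
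$$\sum_{b'\text{ kept, earlier than }b}\min\{1,G_{b'}(v_b)^2\}<1.$$
This sum has expectation at most $1/2$ and is independent of whether $b$ is kept. By Markov's inequality, the expected number of good batches is at least $S/(4\Lambda)$.

Now fix any outcome, with good batches $b_1,\dots,b_k$. Write $G_{b_i}(u)=\phi_i^\top(u,1)$, where $\phi_i\in\mathbb R^{d+1}$ and $\|\phi_i\|^2\le32/\Delta^2\le32T$. Put $\psi_i=(v_{b_i},1)$ and $H_i=I+\sum_{i'<i}\phi_{i'}\phi_{i'}^\top$. No term is truncated in a sum that is less than $1$, so $\psi_i^\top H_i\psi_i\le3$. Since $\phi_i^\top\psi_i\ge1$, the Cauchy–Schwarz inequality gives $\phi_i^\top H_i^{-1}\phi_i\ge1/3$. Hence
$$(4/3)^k\le\det H_{k+1}\le\Big(1+\frac{32kT}{d+1}\Big)^{d+1},$$
which implies $k\le Cd\ell$. Thus $1+2S\le Cd\ell^2$. Let $M$ be the least power of two that is at least this bound and at least $d\ell^2$.

Each batch contributes at most $2Lm_b$ to $\sum_t\sum_v\mu_t(v)$, so this sum is at most $2LM$. A round with $\theta_t<1$ has $\sum_v\mu_t(v)=1$, so there are at most $2LM$ such rounds. A candidate has at most $1+\log_2(M|\mathcal V|)\le M$ batches, each containing at most $2L$ rounds with $\theta_t=1$. It is therefore active in at most $4LM$ rounds. ∎

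## D Proof of Lemma 5

Let $w$ be the current task and put $g_t(v)=z_t(v)^\top(w-\hat w_t)\in[-4,4]$.

**Independence of the tickets.** Generate the label, the coins, the draws and the noise of each round from an independent random seed. Let $\mathcal H$ be the σ-field of all the seeds. It does not include the ticket positions. For the analysis, continue Algorithm 2 to the end of the task, ignoring alarms. The actual epoch is an initial segment of this extended run.

The advisor and the forecaster are never updated under a ticket label, and the decision sets are oblivious. Hence $a_t$, $\hat w_t$, the batches and the closing times in the extended run are all $\mathcal H$-measurable. Given $\mathcal H$, the alarm time of a ticket depends only on its own position.

Let $E_t$ be the event that round $t$ belongs to the actual epoch. Given $\mathcal H$, it is either empty or a product event in the ticket positions. Each factor contains $(M,2M]$, and so has probability at least $1/2$. Consequently, for every ticket and every batch $b$ of its scale,
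$$\mathbb P(E_t,\ \text{the ticket is on }b\mid\mathcal H)\le\frac{m_b}M\,\mathbb P(E_t\mid\mathcal H).\tag{7}$$

**Accuracy of the scores.** Fix a ticket of precision $s$ and condition on its position. In a round $t$ of its batch $b$, it makes a comparison with probability $\nu_t=\alpha s\theta_t$. These probabilities sum to at most $2\alpha sL$. Let $X_t$ be the increment of its score and let $g=g_t(v_b)$. For $|\lambda|\le1/5$, (2) gives
$$\mathbb E[e^{\lambda X_t}\mid\text{past}]\le1+\nu_t\big(e^{\lambda g+4\lambda^2}-1\big)\le\exp\big(\nu_t(\lambda g+28\lambda^2)\big).$$
Therefore
$$\mathbb P\Big(\Big|\sum_{t\in b}\big(X_t-\nu_tg_t(v_b)\big)\Big|\ge a\Big)\le2\exp(-\lambda a+56\lambda^2\alpha sL).$$
Take $a=\alpha\sqrt sL\Delta/4$ and $\lambda=\Delta/(448\sqrt s)$. The right side becomes $2e^{-\alpha\Gamma/3584}\le T^{-3}$. There are at most $2M\ell\le T$ tickets. So, with probability at least $1-T^{-2}$, every ticket on a complete batch of the extended run satisfies
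$$|\hat G-G_b(w)|\le\frac1{4\sqrt s}.\tag{8}$$

**Part (i).** Let $v^*$ be the net point nearest to $w$. Condition on $\mathcal H$, and suppose that $v^*$ is closed in the extended run. Consider the first round in which this happens, and one scale at which it happens. Let $W_s$ be the total mass of the batches of that scale which are complete by then and satisfy $G_b(v^*)^2\ge1/s$. For every real $G$,
$$\min\{1,G^2\}\le\frac1M+\sum_s\frac2s\,\mathbf 1\{G^2\ge1/s\}.$$
By (6) and Lemma 4, it follows that $\sum_sW_s/s\ge(\Lambda-1)/2=4\ell$. The probability that, for every $s$, all tickets of precision $s$ miss the batches counted in $W_s$ is
$$\prod_s\Big(1-\frac{W_s}{2M}\Big)^{M/s}\le e^{-2\ell}\le T^{-2}.$$
Furthermore, $|G_b(w)-G_b(v^*)|\le4/(T\varepsilon)\le1/(4\sqrt M)$ by (4). Under (8), a ticket that does not miss has $|\hat G|\ge1/(2\sqrt s)$ and raises an alarm.

So, with probability at least $1-2T^{-2}$, the candidate $v^*$ is open at all scales at the start of every round of the actual epoch. On this event, Lemma 4 gives
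$$\sum_{t\in\text{epoch}}\delta_t(v^*)\le T\varepsilon+\sum_\Delta2\Delta\cdot4LM\le T\varepsilon+\frac{16M\Gamma}\varepsilon\le17T\varepsilon.$$
By (5), $r_t\le z_t(v^*)^\top v^*+2/T\le\delta_t(v^*)+\hat r_t+2/T$. The second alarm rule ensures $\sum\hat r_t\le2T\varepsilon+2$. Hence $\sum r_t\le19T\varepsilon+4$ on this event. The complement contributes at most $4/T$ to $A$, and $T\varepsilon\ge10^5$. This proves (i).

**Part (ii).** By Lemma 4,
$$n\le q\sum_\Delta\frac{2M\Gamma}{\Delta^2}+q'T\le\frac{8KM}{3\varepsilon^2}+\frac K{\varepsilon^2}\le\frac{4KM}{\varepsilon^2}.$$

**Part (iii).** By (3), the expected regret is $A$ plus half the expected sum of $-z^\top w$ over all comparisons. For a comparison at scale $\Delta$, (5) gives
$$-z_t(v)^\top w\le2\Delta+|g_t(v)|\le3\Delta+g_t(v)^2/\varepsilon.$$
Under the forecast label, it gives $-z_t(\hat w_t)^\top w\le\varepsilon+g_t(\hat w_t)^2/\varepsilon$. Over the training comparisons, these nonnegative upper bounds have expected sum at most
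$$q\sum_\Delta6LM\Delta+q'T\varepsilon+\frac Q\varepsilon\le\frac{13KM+Q}\varepsilon.$$
For the ticket comparisons, first average over the label and the $\theta_t$-coin of round $t$, and then apply (7). At each scale, they are made along $z_t(v)$ at a rate of at most
$$\sum_s\frac Ms\cdot\frac{m_t(v)}M\cdot\alpha s\theta_t\le\ell\alpha\,\mu_t(v)\le q\,\mu_t(v).$$
The right side is the rate of the training comparisons. So the same bound holds for the tickets, and (iii) follows.

**Part (iv).** The event $E_t$ is determined before round $t$. Hence
$$Q=\mathbb E\sum_{t\in\text{epoch}}\Big(q\sum_\Delta\sum_v\mu_t(v)g_t(v)^2+q'g_t(\hat w_t)^2\Big).\tag{9}$$
Under (8), an alarm by a ticket of precision $s$ requires that the ticket be on a batch completed during the epoch with $G_b(w)^2\ge1/(16s)$. Apply (7) at the last round of each batch. The expected number of such tickets is at most
$$\mathbb E\sum_b\sum_s\frac{m_b}s\,\mathbf 1\Big\{\frac1s\le16G_b(w)^2\Big\}\le32\,\mathbb E\sum_bm_bG_b(w)^2,$$
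where $b$ ranges over the batches of all scales completed during the epoch. By the Cauchy–Schwarz inequality,
$$G_b(w)^2\le\frac2\Gamma\sum_{t\in b}\theta_tg_t(v_b)^2.$$
Together with (9), this bounds the probability of a ticket alarm by $64Q/K+T^{-2}$.

Finally, $\hat r_t\le r_t+|g_t(\hat w_t)|$. An alarm of the second kind therefore implies $\sum r_t\ge T\varepsilon$ or $\sum g_t(\hat w_t)^2\ge T\varepsilon^2$. By Markov's inequality and (9), these events have probabilities at most $A/(T\varepsilon)$ and $Q/(q'T\varepsilon^2)=Q/K$. ∎

## E Proofs of Theorem 2 and Corollary 2

Let $\mathcal K_j$ be the expected sum of the levels of the epochs in task $j$. In this sum, count a call to Algorithm 1 as one further epoch, whose level $\Gamma/(4\ell)$ is twice the largest level. Then $\mathcal K_j\le\Gamma$. Since $d^2\ell^2\le M\Gamma/(4\ell)$, Lemmas 2 and 5(iii) give
$$\mathbb ER_j\le C\Big(A_j+\frac M\varepsilon(\mathcal K_j+Q_j)\Big).\tag{10}$$
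By Lemma 5(ii) and the choice of $\zeta$,
$$192\,\zeta n_j\le\mathcal K_j/260.\tag{11}$$

**Safety.** Condition on the state at the start of task $j$. Lemmas 2 and 5(i) give $A_j\le C\ell T\varepsilon$. Lemma 3 and (11) give $Q_j\le C\Gamma$. By (4) and (10), there is an absolute constant $C_1\ge1$ such that
$$\mathbb ER_j\le C_1\ell T\varepsilon.$$
Choose $\varepsilon=B/(C_1\ell T)$. Since $M\Gamma\le Cd^2\ell^7$, the assumptions on $B$ imply (4).

**Transfer.** The first level is $12500\ell^2$, and each further epoch follows an alarm at half its level. Lemma 5(iv) therefore gives
$$\mathcal K_j\le C\ell^2+130\,Q_j+\frac{\Gamma A_j}{T\varepsilon}.$$
Sum over $j$ and insert Lemma 3 and (11). The term $\frac12\sum_j\mathcal K_j$ appears on the right and can be absorbed. We obtain
$$\sum_j(\mathcal K_j+Q_j)\le C\Big(N\ell^2+\Psi+\frac\Gamma{T\varepsilon}\sum_jA_j\Big).$$
A minimum is at most the geometric mean of its two arguments, so
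$$\Psi\le d\ell+N+\frac{CM}\varepsilon\sum_j\|w_j-h\|.$$
Substitute these bounds in (10) and use $M^2\le M\Gamma\le T\varepsilon^2$. This yields
$$\sum_j\mathbb ER_j\le C\Big(\sum_jA_j+T\sum_j\|w_j-h\|+\frac{NM\ell^2}\varepsilon+\frac{Md\ell}\varepsilon\Big).\tag{12}$$
By (4), $Md\ell/\varepsilon\le d\sqrt T$. By the choice of $\varepsilon$, $M\ell^2/\varepsilon\le C\ell^5dT/B$. Minimize over $h$, divide by $N$ and apply Lemma 1. This proves Theorem 2. ∎

For Corollary 2, let the advisor always propose $x_t^*(h)$, so that $A_1\le2T\|w-h\|$. In the forecaster's prior, fix the common point to be the net point nearest to $h$. This removes the initial term $d\ell$ from $\Psi$, and hence the last term from (12). The rest of the proof is unchanged. ∎

## F Proof of Theorem 3

Put $\Delta=8B/T$, so that $8d/\sqrt T\le\Delta\le1/125$ and $h=\Delta e_1$. In parts (i) and (ii) we fix $j$, let all earlier tasks equal $h$, and vary only $w_j$.

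**Part (i).** Offer the arms $e_1,\dots,e_d$. Suppose that, when $w_j=h$, some arm $i\ge2$ is pulled at most $1/(16\Delta^2)$ times in expectation during task $j$. Compare with $w_j=h+2\Delta e_i$. The KL divergence between the two histories is at most $1/8$, so their total variation distance is at most $1/4$. Under the alternative, arm $i$ is thus pulled at most $1/(16\Delta^2)+T/4\le T/2$ times in expectation. The regret is then at least $\Delta T/2>B$, contradicting safety. Hence $\mathbb ER_j\ge(d-1)/(16\Delta)$ when $w_j=h$.

**Part (ii).** For $d\le4$ the claim follows from (i). Let $k=d-1\ge4$, identify $e_1^\perp$ with $\mathbb R^k$, and put $\tau^2=1600\Delta^2/k$. Consider the Bayesian model
$$w=h+u,\qquad u\sim\mathcal N(0,\tau^2I_k).$$
In each task, the adversary computes the posterior $\mathcal N(\bar u_t,S_t)$ of $u$ from the earlier rounds of that task, and offers
$$D_t=\{e_1\}\cup\{x\in\mathbb R^k:\|x\|\le1,\ x^\top\bar u_t=0\}.$$
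Call a pull *exploratory* if it differs from $e_1$. Let $n$ be the number of exploratory pulls in task $j$. Let $\mathbb P_0$ be the law when $w_j=h$, and $\mathbb P_1$ the law when $w_j$ follows the Bayesian model. Under $\mathbb P_0$ the regret is $\Delta n$. Put $n_0=\lfloor k/(2\tau^2)\rfloor$, so that
$$\frac{k^2}{6400\Delta^2}\le n_0\le\frac T{1000}.$$
It suffices to show that $\mathbb E_0n>n_0/8$. Suppose not. Then $\mathbb P_0(n<n_0)\ge7/8$.

Given the past, the reward of $e_1$ has the same law under both measures. The reward of an exploratory arm $x$ is $\mathcal N(0,1)$ under $\mathbb P_0$. Under $\mathbb P_1$ it is $\mathcal N(0,1+x^\top S_tx)$, because $x^\top\bar u_t=0$. The KL divergence from the first law to the second is at most $\tau^4/2$. The histories stopped at the $n_0$-th exploratory pull therefore have divergence at most $n_0\tau^4/2\le400\Delta^2$. By Pinsker's inequality,
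$$\mathbb P_1(n<n_0)\ge\tfrac78-15\Delta\ge\tfrac34.$$

Consider a round preceded by fewer than $n_0$ exploratory pulls. Their Gram matrix has trace at most $k/(2\tau^2)$, so at least $k/2$ eigenvalues of $S_t$ are at least $\tau^2/2$. Let $\Pi_t$ be the orthogonal projection onto $\bar u_t^\perp$ in $\mathbb R^k$. The best exploratory arm has mean reward
$$\|\Pi_tu\|=\|\Pi_t(u-\bar u_t)\|.$$
Under $\mathbb P_1$ and given the past, its square stochastically dominates $(\tau^2/2)\chi^2_r$ for some integer $r\ge k/2-1\ge k/4$. The Chernoff bound gives $\mathbb P(\chi_r^2<r/50)\le(e/50)^{r/2}\le1/4$. Since $\tau^2k/400=4\Delta^2$, the event $\|\Pi_tu\|<2\Delta$ has conditional probability at most $1/4$.

Let $X$ count the rounds of task $j$ in which $e_1$ is played although $\|\Pi_tu\|\ge2\Delta$. The preceding bounds give
$$\mathbb E_1X\ge\tfrac34(T-n_0)-\tfrac14T\ge\tfrac38T.$$
On the other hand, $R_j\ge\Delta X$, and safety applies to each fixed $w_j\in\mathbb B$. Hence
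$$\mathbb E_1X\le\frac B\Delta+T\,\mathbb P_1(\|w_j\|>1)\le\frac T8+1601\Delta^2T\le\frac T4.$$
This contradiction proves (ii).

**Part (iii).** Offer the set $\{\pm d^{-1/2}\}^d$ and let $w=a\xi/\sqrt d$, with $\xi$ uniform on $\{\pm1\}^d$. The regret of an arm is $2a/d$ times its number of wrong signs. Suppose that at most $n$ observations depend on $\xi$, and that $a\le d/(2\sqrt n)$. Flipping one coordinate of $\xi$ then changes the law of the history by a KL divergence of at most $2na^2/d^2\le1/2$. By Pinsker's inequality, each sign of each played arm is wrong with probability at least $1/4$. Every task therefore has expected regret at least $aT/2$.

First draw $\xi$ independently for each task, with $n=T$ and $a=\min\{\sigma,d/(2\sqrt T)\}$. This gives a task distribution of variance $a^2\le\sigma^2$. Next use one $\xi$ for all tasks, with $n=NT$ and $a=d/(2\sqrt{NT})$. The worst value of $\xi$ gives a point mass with $\mathcal R\ge\frac14d\sqrt{T/N}$. The larger of the two lower bounds is at least half their sum. ∎
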